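# The Pickup and Delivery Traveling Salesman Problem with FIFO Loading in $2^{n+o(n)}$ Time, and a Dichotomy for Formulations with Stacks and Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the uncapacitated pickup and delivery traveling salesman problem with first-in-first-out loading, with $n$ requests and arbitrary non-negative costs, can be solved in $2^{n+O(\sqrt n\log n)}$ time and space. Among dynamic programs that use only additions and minima, this is optimal up to the constant in the second term of the exponent. We then classify all vehicles with a fixed number of uncapacitated stacks and queues. For one queue, one stack or two stacks, the smallest linear program that projects onto the convex hull of the routes has size $2^{\Theta(n)}$. For every other vehicle the size is $2^{\Theta(n\log n)}$, even if semidefinite constraints are allowed. In these cases, every cost-independent relaxation of size $2^{o(n\log n)}$ has an exponential integrality gap on some asymmetric instance with 0–1 costs. The lower bounds need no complexity assumption.

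Keywords: Traveling salesman problem, pickup and delivery, FIFO loading, multiple stacks, dynamic programming, extended formulations.

## 1 Introduction

In the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD), one vehicle must carry each of $n$ requests from its origin to its destination at minimum total cost. The design of the vehicle often restricts the order of the deliveries. If its compartment is a queue, one obtains the *TSPPD with FIFO Loading* (TSPPDF). If it is a stack, one obtains the *TSPPD with LIFO Loading* (TSPPDL). Vehicles with several stacks have also been studied (see, e.g., Côté et al., 2012).

The TSPPDF is due to Erdogan et al. (2009). Carrabs et al. (2007) solved it by additive branch-and-bound, and Cordeau et al. (2010) by branch-and-cut. The latter authors found weak linear relaxations, left instances with 15 requests unsolved, and concluded that the problem seems harder than the TSPPDL. Both algorithms extend a path from the depot. Without a loading rule, this idea gives an $O(n^23^n)$ dynamic program (Psaraftis, 1980). Under FIFO it requires at least $n!$ states, because no two paths that collect all requests in different orders have a common completion. We know of no earlier $2^{O(n)}$ algorithm for the TSPPDF or for two stacks. The recent subexponential algorithm for the TSP (Jabal Ameli et al., 2026) does not address loading rules.

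The limits of exact methods are better understood for the TSP. Jerrum and Snir (1982) showed that the recursion of Held and Karp (1962) is essentially optimal among those using additions and minima. Fiorini et al. (2015) and Rothvoss (2017) bounded the size of linear formulations from below, the latter by $2^{\Omega(n)}$. Lee et al. (2015) obtained superpolynomial bounds for semidefinite formulations. Exponential semidefinite bounds were recently proved for matchings (OpenAI, 2026) and for constraint satisfaction (Kothari and Lin, 2026). No bound inherited from the TSP can exceed $2^{O(n)}$, so these results leave open whether the factorial cost of remembering the load is avoidable.

In this article, we answer this question for dynamic programs and for linear and semidefinite formulations, for every fixed combination of uncapacitated stacks and queues. The cost is avoidable for one queue and for at most two stacks, and in no other case. For the TSPPDF, we also determine the order of the second term in the exponent of the best dynamic program.

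Our proofs draw on the theory of graph layouts. Graphs with one queue or two stacks are planar (Heath and Rosenberg, 1992; Bernhart and Kainen, 1979). In contrast, two queues or three stacks can hold expanders (Dujmović et al., 2016), as a consequence of the work of Bourgain and Yehudayoff (2013). Subset recursions over patterns with small separators go back to Alon et al. (1995) and Amini et al. (2012). Applying them to each interleaving of pickups and deliveries would cost a further factor of about $4^n$, which our recursion avoids. Other borrowed ideas are credited where they are used.

Section 2 defines the models and states the results. Section 3 presents the algorithm and Section 4 proves its optimality for the TSPPDF. Section 5 treats the remaining vehicles, and conclusions follow in Section 6.

## 2 Problem Definition and Main Results

Let $G=(N,A)$ be the complete directed graph on $N=\{0,\dots,2n+1\}$, with costs $c\ge 0$ on the arcs. Request $i\in\{1,\dots,n\}$ has pickup node $i^+=i$ and delivery node $i^-=n+i$. A *route* is a Hamiltonian path from $0$ to $2n+1$ that visits each $i^+$ before $i^-$. We identify it with its incidence vector $x\in\{0,1\}^A$ and number its *positions* from $0$ to $2n+1$.

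Two requests *cross* if their nodes appear in the order $i^+,j^+,i^-,j^-$. They are *nested* if the order is $i^+,j^+,j^-,i^-$. Consider a vehicle with $s$ stacks and $q$ queues, where $s+q\ge1$. A route is *feasible* if the requests can be assigned to compartments so that no two in the same stack cross and no two in the same queue are nested. Let $R_n(s,q)$ be the set of feasible routes. The TSPPDF is the case $(s,q)=(0,1)$. Throughout, $s$ and $q$ are fixed and logarithms are binary.

A *pure dynamic program* is a circuit whose inputs are $0$ and the arc costs, and whose gates compute the sum or the minimum of two earlier values. It must output $\min\{cx:x\in R_n(s,q)\}$ for all $c\ge0$. Its size is its number of gates.

A *semidefinite relaxation of size $r$* is a set
$$K=\{\pi(X):X\in\mathcal L,\ X\succeq0\}\supseteq R_n(s,q),$$
where $\mathcal L$ is an affine space of symmetric $r\times r$ matrices and $\pi$ is an affine map. It does not depend on $c$. It is *linear* if the matrices are diagonal, so that it is a linear program with $r$ non-negative variables and any number of equations. It is an *exact formulation* if $K=\operatorname{conv}R_n(s,q)$.

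**Theorem 1** *Let $(s,q)\in\{(0,1),(1,0),(2,0)\}$. An optimal route can be found deterministically in $2^{n+O(\sqrt n\log n)}$ time and space, counting an addition or comparison of costs as one step. There are a pure dynamic program and an exact linear formulation of this size.*

**Theorem 2** *Every pure dynamic program for the TSPPDF has size at least $2^{n+(1/12-o(1))\sqrt n\log n}$.*

**Theorem 3** *Let $(s,q)\notin\{(0,1),(1,0),(2,0)\}$. There is a constant $\gamma>0$ such that the following holds for all large $n$. For every semidefinite relaxation $K$ of size at most $2^{\gamma n\log n}$, there is $c\in\{0,1\}^A$ with*
$$\min_{x\in R_n(s,q)}cx\ge1\qquad\text{and}\qquad\inf_{x\in K}cx<2^{-n}.$$
*The smallest exact linear formulation, exact semidefinite formulation and pure dynamic program all have size $2^{\Theta(n\log n)}$.*

For any vehicle, the routes that use all arcs $(i^+,i^-)$ span a face that projects onto the TSP polytope on $n+1$ nodes. By Rothvoss (2017), the smallest exact linear formulation in the cases of Theorem 1 therefore has size $2^{\Theta(n)}$.

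We will use a standard description of pure dynamic programs (Jerrum and Snir, 1982). Each gate $g$ *produces* a set $X_g$ of non-negative integer vectors. An input produces the zero vector or a unit vector, a minimum gate takes the union of two sets, and a sum gate takes their Minkowski sum. The value of $g$ is $\min\{cx:x\in X_g\}$.

**Observation 1** *The support of every vector produced at the output contains a feasible route, and every feasible route is produced at the output.*

For the first claim, give cost 0 to the support and cost 1 to the other arcs. For the second, give cost 1 to the arcs of the route and cost $2n+2$ to the others, and apply the first claim to a cheapest produced vector.

## 3 Dynamic Programming Algorithm

The algorithm inserts one request at a time, placing both of its nodes in their final positions. We first describe the states, and then show that a good insertion order always exists.

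### 3.1 States and transitions

A *partial route* assigns to each request of a set $S$ a compartment and two positions $a<b$ in $\{1,\dots,2n\}$. All positions are distinct, and no compartment contains a forbidden pair. The depots occupy positions $0$ and $2n+1$. A *segment* is a maximal interval of occupied positions. A feasible route has *width* at most $k$ if its requests can be inserted in an order that never creates more than $k$ segments.

**Proposition 1** *If all feasible routes have width at most $k$, then the conclusions of Theorem 1 hold with the bound $2^nn^{O(k)}$.*

**Proof.** The *state* of a partial route consists of:

- (i) the set $S$;
- (ii) the first and last position of each segment, and the nodes in these positions;
- (iii) the set of triples $(p,I,J)$ such that some request in compartment $p$ has its pickup in segment $I$ and its delivery in segment $J$.

Suppose that a request $i\notin S$ is inserted in compartment $p$ at free positions $a<b$. These positions lie outside all segments. Whether $i$ crosses or is nested with an earlier request thus depends only on the segments containing that request, and (iii) decides whether the insertion is allowed. The new arcs join $i^+$ and $i^-$ to each other or to ends of segments, so (ii) determines them. The new state is also determined by the old state and by $(i,p,a,b)$.

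Starting from $S=\emptyset$, generate all states that can be reached without exceeding $k$ segments. They form an acyclic graph in which each state has $O(n^3)$ outgoing transitions. Every path to a state with $|S|=n$ builds a feasible route and creates each of its arcs once. By assumption, every feasible route is built by such a path. The shortest path recursion on this graph is therefore a pure dynamic program for the problem. The polytope of unit flows on it projects onto $\operatorname{conv}R_n(s,q)$.

It remains to count the states. There are $2^nn^{O(k)}$ choices for (i) and (ii). Number the segments from left to right and consider the pairs $I<J$ recorded for one compartment. For a stack, no two satisfy $I<I'<J<J'$, so they form an outerplanar graph. For a queue, no two satisfy $I<I'<J'<J$, so their sums $I+J$ are distinct. In both cases there are at most $2k$ such pairs, and at most $k$ further pairs have $I=J$. This leaves at most $(k^2+1)^{3k(s+q)}=n^{O(k)}$ choices for (iii). $\square$

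### 3.2 Insertion orders

The next proof combines the unit interval representation of Roberts (1969) with the layering argument of Baker (1994).

**Proposition 2** *Every FIFO route has width at most $2\sqrt n+3$.*

**Proof.** We first assign increasing real values to positions $1,\dots,2n$ so that, if $i^+$ has value $\theta_i$, then $i^-$ has value $\theta_i+1$. We proceed along the route and keep the current value below $\theta_i+1$, where $i$ is the oldest request on board, if there is one. A pickup receives a value slightly above the current one. A delivery concerns the oldest request $i$ and receives $\theta_i+1$. Both steps preserve the invariant. We can also ensure that the $\theta_i$ have distinct fractional parts.

Let $h=\lceil\sqrt n\rceil$. The *band* of a real number $\theta$ is $\lfloor\theta/h\rfloor$, and its *phase* is its fractional part. Call $i$ a *border request* if $\theta_i$ and $\theta_i+1$ lie in different bands. After adding a suitable integer to all values, there are at most $n/h$ border requests.

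Insert the requests by increasing band of $\theta_i$, and within a band by increasing phase. After a request of band $\beta$ and phase $\alpha$ has been inserted, the pickups present are those whose values lie in
$$W=(-\infty,\beta h)\cup\bigcup_{j=0}^{h-1}[\beta h+j,\ \beta h+j+\alpha].$$
This set is a union of $h$ intervals, and membership in it depends only on band and phase. The delivery of a non-border request is therefore also present exactly when its value lies in $W$. Each border delivery and each depot changes the number of segments by at most one. Hence there are at most $h+n/h+2\le2\sqrt n+3$ segments. $\square$

**Proposition 3** *Every route that is feasible for two stacks has width $O(\sqrt n)$.*

**Proof.** Draw the route on a line, and join $i^+$ to $i^-$ above or below the line according to the stack of $i$. This drawing has no crossings. Delete the depots and contract the added curves. The result is a planar graph on the requests, in which requests with consecutive nodes are adjacent.

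A planar graph on $\nu$ vertices can be split into two non-adjacent parts of size at most $2\nu/3$ by removing $O(\sqrt\nu)$ vertices (Lipton and Tarjan, 1979). Insert this separator first, and then each part recursively. An inserted request with a neighbour not yet inserted belongs to the separator of a call that is still running. These calls form a chain, so their separators contain $O(\sqrt n)$ requests in total. Every segment end other than a depot belongs to one of these requests. $\square$

Propositions 1–3 prove Theorem 1.

## 4 A Matching Lower Bound for the TSPPDF

We now prove Theorem 2. As in Jerrum and Snir (1982), we charge each route to a gate and bound the number of routes charged to one gate. The second term of the exponent comes from the rigidity of routes along which the queue holds about $\sqrt n$ requests.

### 4.1 A family of routes

Let $n$ be large, $w=\lfloor\sqrt n\rfloor-1$ and $m=n-2w$, so that $m>w^2$. Let $\mathcal F$ consist of the routes
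$$0,\ i_1^+,\dots,i_w^+,\ i_1^-,i_{w+1}^+,\ i_2^-,i_{w+2}^+,\ \dots,\ i_{n-w}^-,i_n^+,\ i_{n-w+1}^-,\dots,i_n^-,\ 2n+1$$
in which $i_t=t$ for $t\le w$ and for $t>n-w$. We say that request $i_t$ occupies *slot* $t$. The other $m$ requests and slots are *free*, and $|\mathcal F|=m!$.

A FIFO route that uses only arcs of routes in $\mathcal F$ belongs to $\mathcal F$. Indeed, its initial $w$ pickups and final $w$ deliveries are forced, and pickups alternate with deliveries in between.

Each free request has four *ports*: the entrance and exit of each of its two nodes. The arcs at the ports of slot $t$ lead to the slots $t\pm w$ and $t\pm(w-1)$. Such an arc determines the signed difference between the slots of its two requests, according to whether it leaves a pickup or a delivery.

Call the residue classes of free slots modulo $w$ *rows*, and those modulo $w-1$ *columns*. Consecutive slots of a row or column are joined by an arc. By the Chinese remainder theorem, every row meets every column.

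### 4.2 Routes charged to one gate

For a vector $a$, let $\varphi(a)$ be its total on the arcs leaving free pickups. By Observation 1, each $x\in\mathcal F$ has a derivation tree in the circuit, and $\varphi(x)=m$. Descend in this tree for as long as some child has $\varphi>m/2$. The descent stops at a sum gate $g$, to which we charge $x$. We obtain
$$x=a_1+a_2+a_3,\qquad\varphi(a_1),\varphi(a_2),\varphi(a_3)\le m/2,$$
where $a_1$ and $a_2$ come from the inputs of $g$, and $a_3$ from the rest of the tree.

Fix a gate $g$ to which some route is charged, and let $\mathcal A_p$ be the set of vectors $a_p$ that arise at $g$. Every vector of $\mathcal A_1+\mathcal A_2+\mathcal A_3$ is produced at the output. All members of $\mathcal A_p$ have the same number of arcs, since otherwise an exchange would produce a vector of total less than $2n+1$. Observation 1 and Section 4.1 now give
$$\mathcal A_1+\mathcal A_2+\mathcal A_3\subseteq\mathcal F.\tag{1}$$

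Give *colour* $p$ to the arcs of $a_p$ and to the ports they use. By (1), the colour of a port does not depend on the choice of $a_1,a_2,a_3$. Let $\alpha_p\le m/2$ be the number of free requests whose four ports all have colour $p$. The other $k=m-\alpha_1-\alpha_2-\alpha_3$ free requests are *mixed*.

**Proposition 4** *We have $k>w/4$ and $|\mathcal A_1||\mathcal A_2||\mathcal A_3|\le\alpha_1!\,\alpha_2!\,\alpha_3!\,m^{2k/3}$.*

**Proof.** Fix one route $a_1+a_2+a_3$. In a row or column without mixed requests, all ports have the same colour. If $k\le w/4$, there are at least $3w/4$ such rows and at least one such column. The column meets all these rows, so they share a colour $p$. Then $\alpha_p\ge(3w/4)\lfloor m/w\rfloor>m/2$, a contradiction.

To bound $|\mathcal A_1|$, we count the routes of $\mathcal F$ that contain $a_2+a_3$. Consider the graph on the requests formed by the arcs of $a_2+a_3$ that have a free end. In each component, the slot of one request determines all the others. Components containing a non-free request are thus fixed. Exactly $\alpha_1$ free requests are isolated. If $\kappa_1$ components consist of two or more requests, all free, then
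$$|\mathcal A_1|\le m^{\kappa_1}\alpha_1!.$$

Each of these $\kappa_1$ components contains an arc, so the rows and columns it meets number at least three. In each such row or column, the first and last slots of the component provide two ports that lead out of it. These six ports have colour 1. They belong to mixed requests, because every request of the component also has a port of colour 2 or 3.

Define $\kappa_2$ and $\kappa_3$ in the same way. The mixed requests have $4k$ ports, so $6(\kappa_1+\kappa_2+\kappa_3)\le4k$. Multiplying the three bounds completes the proof. $\square$

**Proof of Theorem 2.** We have $\alpha_p!\le e\sqrt m\,(m/2e)^{\alpha_p}$ and $m!\ge(m/e)^m$. By Proposition 4, the fraction of $\mathcal F$ charged to one gate is at most
$$e^3m^{3/2}\,2^{-m}\,(2e\,m^{-1/3})^{k}\ \le\ e^3m^{3/2}\,2^{-m}\,(2e\,m^{-1/3})^{w/4}.$$
The reciprocal of the right-hand side is $2^{n+(1/12-o(1))\sqrt n\log n}$. $\square$

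For comparison, with a single stack the graph in Proposition 3 is outerplanar and has separators of constant size. The width is then $O(\log n)$. By Proposition 1 and Theorem 2, pure dynamic programs for FIFO are larger than the best ones for LIFO by a superpolynomial factor. In this model, the impression of Cordeau et al. (2010) is correct.

## 5 Vehicles with More Compartments

We now prove Theorem 3. We encode in the routes an unsatisfiable parity system on an expander, with a label of $\Theta(\log n)$ bits on each edge. Parity systems of this kind, due to Tseitin, were used for linear formulations by Göös et al. (2018).

### 5.1 Results from the literature

We use the following theorem without proof.

**Proposition 5** (Bourgain and Yehudayoff, 2013) *There are constants $\Delta\in\mathbb N$ and $\varepsilon>0$ such that, for every large $m$, there are strictly increasing partial maps $\psi_1,\dots,\psi_\Delta$ from $\{1,\dots,m\}$ to itself with $|\bigcup_i\psi_i(U)|\ge(1+\varepsilon)|U|$ whenever $|U|\le m/2$.*

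Replacing every $\psi_i$ by $m+1-\psi_i$ gives decreasing maps with the same property. In either version, delete the fixed points of the maps. Let $\Gamma$ be the multigraph on $\{1,\dots,m\}$ with an edge $(i,j)$ between $j$ and $\psi_i(j)$ whenever the latter is defined. Its edge set $E$ has size $M\le\Delta m$, and its cuts satisfy
$$|\delta(U)|\ge\varepsilon|U|\qquad\text{for }|U|\le m/2.\tag{2}$$

For $z\in\{\pm1\}^E$ and $S\subseteq E$, write $z^S=\prod_{e\in S}z_e$. Let $\sigma_1=-1$ and $\sigma_j=1$ for $j>1$, and define
$$v(z)=\sum_{j=1}^m\frac{1-\sigma_jz^{\delta(j)}}2.\tag{3}$$
The product of the numbers $\sigma_jz^{\delta(j)}$ is $-1$, so $1\le v(z)\le m$.

**Proposition 6** (Grigoriev, 2001) *Let $d=\varepsilon m/9$. There is a linear functional $\mathcal E$ on the functions of $z$ such that $\mathcal E(1)=1$, $\mathcal E(v)=0$, $|\mathcal E(z^S)|\le1$ for all $S$, and the matrix $(\mathcal E(z^Sz^T))_{|S|,|T|\le d}$ is positive semidefinite.*

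**Proof.** Put $\mathcal E(z^S)=\sigma^U:=\prod_{j\in U}\sigma_j$ if $S=\delta(U)$ with $|U|<m/2$, and $\mathcal E(z^S)=0$ otherwise. The set $U$ is unique because $\Gamma$ is connected. The first three claims are immediate.

Call two sets of size at most $d$ equivalent if their symmetric difference is a cut. Matrix entries between different classes are zero. Choose $S_0$ in a class. By (2), each $S$ in this class satisfies $S\triangle S_0=\delta(U_S)$ with $|U_S|<m/4$. Within the class we therefore have $\mathcal E(z^Sz^T)=\sigma^{U_S}\sigma^{U_T}$, which defines a positive semidefinite block. $\square$

### 5.2 A lifting inequality

Passing from such a functional to a bound on semidefinite size is the method of Lee et al. (2015). For recent exponential bounds, see OpenAI (2026) and Kothari and Lin (2026). We claim no priority for this step. We prove the version needed here, which gains from a growing alphabet and allows most labelings to be missing.

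Let $\Sigma=\mathbb F_2^b$ and $Q=2^b$, with $b\ge1$. Let $\Xi$ be the set of functions $y\mapsto\pm(-1)^{a\cdot y}$ on $\Sigma$ with $a\ne0$. For $\xi\in\Xi^E$ and $y\in\Sigma^E$, put $\xi(y)=(\xi_e(y_e))_{e\in E}$. Expectations are uniform, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm.

**Proposition 7** *Let $Y\subseteq\Sigma^E$ have density $\rho$, and let $f:\{\pm1\}^E\to[0,m]$. Suppose that $f(\xi(y))=\langle\Lambda(\xi),B(y)\rangle$ for all $\xi\in\Xi^E$ and $y\in Y$, with positive semidefinite matrices of order $r$. Then*
$$\rho\,\mathcal E(f)\ge-r\,m\,5^M(Q-1)^{-d/4}.$$

**Proof.** We first rescale the factors, in the spirit of Briët et al. (2015). Restrict all matrices to the span of the ranges of the $\Lambda(\xi)$. After a change of basis, the identity has maximum determinant in the convex hull of the $\Lambda(\xi)$. First-order optimality gives $\operatorname{tr}\Lambda(\xi)\le r$. Moreover, $\operatorname{tr}B(y)=\langle I,B(y)\rangle$ is a convex combination of values of $f$. Hence $\|\Lambda(\xi)\|\le r$ and $\|B(y)\|\le m$.

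Set $B(y)=0$ for $y\notin Y$, and define
$$B_\xi(z)=\mathbb E_y\Big[B(y)\prod_{e}\big(1+z_e\xi_e(y_e)\big)\Big].$$
The product vanishes unless $\xi(y)=z$, and its mean over $\xi$ is 1. Thus
$$\rho f(z)=\mathbb E_\xi\langle\Lambda(\xi),B_\xi(z)\rangle.\tag{4}$$

*One coordinate.* Let $D(y)\succeq0$ for $y\in\Sigma$, and let $\xi\in\Xi$. Put $D_0=\mathbb E_yD(y)$ and $D_1=\mathbb E_y[\xi(y)D(y)]$. Both $D_0+D_1$ and $D_0-D_1$ are positive semidefinite. Write their positive semidefinite square roots as $F_0+F_1$ and $F_0-F_1$. Then
$$F_0^2+F_1^2=D_0,\qquad F_0F_1+F_1F_0=D_1.$$
In an orthonormal eigenbasis of $F_1$, with eigenvalues $\lambda_j$, we have $(F_0)_{jj}\ge|\lambda_j|$ and so $|(D_1)_{jj}|\ge2\lambda_j^2$. This gives the Powers–Størmer type inequality $\|F_1^2\|\le\|D_1\|/2$.

Let $\mu=(Q-1)^{1/4}$, and define
$$D'(\xi)=\begin{pmatrix}F_0\\ \mu F_1\end{pmatrix}\begin{pmatrix}F_0&\mu F_1\end{pmatrix}\succeq0,\qquad V(z)=\begin{pmatrix}I\\ z\mu^{-1}I\end{pmatrix}.$$
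For $z=\pm1$ we have
$$V(z)^{\top}D'(\xi)V(z)=(F_0+zF_1)^2=\mathbb E_y[(1+z\xi(y))D(y)].\tag{5}$$
Also $\|D'(\xi)\|=\|F_0^2+\mu^2F_1^2\|\le\|D_0\|+\mu^2\|D_1\|/2$. The Cauchy–Schwarz inequality and Parseval's identity yield
$$\mathbb E_\xi\|D'(\xi)\|^2\le\tfrac54\big(\|D_0\|^2+(Q-1)\mathbb E_\xi\|D_1\|^2\big)=\tfrac54\,\mathbb E_y\|D(y)\|^2.\tag{6}$$

*All coordinates.* Starting from $B$, apply this construction to each coordinate in turn, holding the other arguments fixed. Each step replaces an argument $y_e$ by $\xi_e$ and doubles the order of the matrices. We end with matrices $C(\xi)\succeq0$ whose blocks $C_{ST}(\xi)$ are indexed by $S,T\subseteq E$. Since $V(z)$ does not depend on the other arguments, (5) and (6) iterate to
$$B_\xi(z)=\sum_{S,T}\mu^{-|S|-|T|}z^Sz^TC_{ST}(\xi),\qquad\mathbb E_\xi\|C(\xi)\|^2\le(5/4)^Mm^2.$$
The matrix with entries $\Phi_{ST}=\mathbb E_\xi\langle\Lambda(\xi),C_{ST}(\xi)\rangle$ is positive semidefinite, and $|\Phi_{ST}|\le rm(5/4)^{M/2}$. By (4),
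$$\rho\,\mathcal E(f)=\sum_{S,T}\mu^{-|S|-|T|}\,\Phi_{ST}\,\mathcal E(z^Sz^T).$$
The terms with $|S|,|T|\le d$ have a non-negative sum by Proposition 6. There are at most $4^M$ other terms, each of absolute value at most $\mu^{-d}rm(5/4)^{M/2}$. $\square$

### 5.3 Encoding labelings as routes

The encoding must overcome two difficulties. A route may put any request in any compartment, and all labelings must be written with the same $n$ requests. We handle the first by grouping requests into items, and the second by a pigeonhole argument.

A *stack item of weight $\omega$* consists of $\omega$ groups of $q+1$ requests. It is *loaded* by visiting its pickups consecutively, group by group, in a fixed order. It is *unloaded* by visiting its deliveries consecutively, with the groups in the same order and each group reversed.

A *queue item of weight $\omega$* consists of $\omega$ groups of $s+1$ requests and is loaded in the same way. It is unloaded with the order of the groups reversed and the order within each group preserved. Loadings and unloadings are called *operations*. Items cross or are nested in the same sense as requests.

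**Observation 2** *In a feasible route, pairwise crossing stack items have total weight at most $s$, and pairwise nested queue items have total weight at most $q$. Conversely, stack items of weight $\omega$ fit in $\omega$ stacks if no two cross, and queue items of weight $\omega$ fit in $\omega$ queues if no two are nested.*

Indeed, a group of a stack item has $q+1$ pairwise nested requests, so one of them is in a stack. Choose such a request in each group. The chosen requests cross pairwise and need distinct stacks. The argument for queues is symmetric. For the converse, put the $p$-th group of every item in the $p$-th compartment.

The vehicles of Theorem 3 fall into three cases. We use *main items*, *side items* and *guards*, as specified in Table 1.

**Table 1:** Parameters of the construction.

| Case | Vehicle | Main items | Side items and guards | Maps $\psi_i$ | One guard around |
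|---|---|---|---|---|---|
| I | $s,q\ge1$ | queue, weight $q$ | stack, weight $s$ | decreasing | (no guards) |
| II | $s=0$, $q\ge2$ | queue, weight $q-1$ | queue, weight 1 | increasing | each pair of consecutive passes |
| III | $s\ge3$, $q=0$ | stack, weight 1 | stack, weight $s-2$ | decreasing | each odd pass |

We now define a sequence of operations called the *template*. It treats one map $\psi_i$ at a time, as in Kannan's unraveling of a graph (see Dujmović et al., 2016).

The template has *passes* $0,\dots,T$, where $T=4\Delta$. Each pass scans the *cells* $0,\dots,2m$ in increasing order, except that odd passes in case III use decreasing order. Cell $2j-1$ represents vertex $j$ of $\Gamma$. There is a side item for every edge of $\Gamma$. There is a main item $[t,\ell]$ for every $1\le t\le T$ and every cell $\ell$, except when $t=1$ and $\ell$ is odd. Main items in even cells are *anchors*, and those in odd cells are *data items*.

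At cell $\ell$, pass $t$ performs those of the following operations that are defined, in this order:

1. If $\ell=2j-1$ and $t=4i-2$, load the side item of edge $(i,j)$. If $\ell=2j-1$ and $t=4i$, unload the side item of edge $(i,\psi_i^{-1}(j))$.
2. Load $[t+1,\ell]$.
3. Unload $[t,\ell]$.

A guard is loaded in the gap just before the passes it surrounds and unloaded in the gap just after them. Within a gap, unloading comes first. The items $[t,\cdot]$ form *main bundle* $t$, and the side items of the edges $(i,\cdot)$ form *side bundle* $i$.

The template is feasible by Observation 2. In cases I and II, main items leave in their loading order. In case III each main bundle is reversed, and the odd and even bundles use one stack each. The remaining compartments hold the side items and guards. In cases I and III, each side bundle is reversed, different side bundles are never on board together, and a guard crosses no side item or other guard. In case II, give time $t$ to pass $t$ and half-integer times to the gaps. Every side item and guard then stays on board for two time units, and each side bundle keeps its order, so no two are nested.

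Next, let $b=\lfloor(\log m)/(4\Delta)\rfloor$, so that $Q^{2\Delta}\le\sqrt m$. A labeling $y\in\Sigma^E$ gives each vertex $j$ a *word* $u_j\in\Sigma^{2\Delta}$. For each $i$, the word lists the labels of the edges $(i,j)$ and $(i,\psi_i^{-1}(j))$, with $0$ for a missing edge. We *tag* a data item in cell $2j-1$ with its bundle and $u_j$, and the side item of edge $e$ with its bundle and $y_e$. Each anchor and guard has a tag of its own, independent of $y$.

Data and side items have at most $5\Delta\sqrt m$ possible tags. For large $m$, at most $(m+1)^{5\Delta\sqrt m}\le2^m$ multisets of tags can therefore occur. Hence a set $Y\subseteq\Sigma^E$ of density $\rho\ge2^{-m}$ yields one and the same multiset. Our instance has one item for each element of this multiset.

These items contain at most $C_0m$ requests, for a constant $C_0=C_0(s,q)$. We take $m=\lfloor n/C_0\rfloor$. Any remaining requests are served one at a time, in a fixed order, at the start of the route.

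For each $y\in Y$, assign the items of the instance to those of the template so that tags agree. This gives a feasible route $x(y)$. Let $A'$ be the set of arcs used by at least one route $x(y)$.

**Proposition 8** *Every feasible route contained in $A'$ follows the template, up to a permutation of the data or side items within each bundle. All its data items in cell $2j-1$ carry the same word $u_j$. For each edge of $\Gamma$, the words of its two ends give it the same label.*

**Proof.** The arcs inside each operation are forced, as are those of the initial requests, so the route is a sequence of operations. Regard each pass and each guard operation as a block. An operation lies in the same block in all routes $x(y)$, and an arc of $A'$ stays in its block or enters the next one. The blocks therefore appear in template order. Each pass begins and ends with the same anchor operations as in the template. Whenever both exist, the loading of an anchor $[t+1,\ell]$ is immediately followed by the unloading of $[t,\ell]$.

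We claim that every bundle of queue items is unloaded in loading order, and every bundle of stack items in reverse order. All items of a bundle are on board together. If the claim fails, a bundle thus contains two nested queue items or two crossing stack items. Each case contradicts Observation 2:

- *Case I.* The two items have total weight $2q>q$ or $2s>s$.
- *Case II, main bundle $t$.* Both items are nested in the guard around passes $t-1$ and $t$. The total weight is $2q-1>q$.
- *Case II, side bundle loaded in pass $t$.* The last anchor loaded in pass $t$ is nested in both items. The total weight is $q+1$.
- *Case III, main bundle $t$.* Let $\tau\in\{t-1,t\}$ be odd. Take the first anchor loaded in pass $\tau$ if $\tau=t$, and the last anchor unloaded in pass $\tau$ otherwise. This anchor, the guard around pass $\tau$ and the two items cross pairwise. The total weight is $s+1$.
- *Case III, side bundle loaded in pass $t$.* The first anchor loaded in pass $t$, the last anchor unloaded in pass $t$ and the two items cross pairwise. The total weight is $2s-2>s$.

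Pass 0 contains only anchors, so its order is forced. If the anchors of main bundle $t$ are loaded in template order, the claim shows that they are unloaded in template order. Those of bundle $t+1$ are then loaded in template order. By induction, all anchor operations are in template order.

Within a pass, distinguish four kinds of operation: anchor operations, side operations, data loadings and data unloadings. In the routes $x(y)$, the kind that follows the unloading of an anchor is determined by that anchor. The kind that follows a side or data operation is determined by its own kind and its pass. Our route thus has the same sequence of kinds as the template. By the claim, loadings are also paired with unloadings as in the template.

Finally, an arc of $A'$ from a data loading to a data unloading joins items with equal words. The word in each cell is therefore the same in all passes. An arc of $A'$ leaving a side operation leads to a data item whose word has the side item's label in the corresponding entry. Applying this to both operations of a side item proves the last statement. $\square$

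### 5.4 Proof of Theorem 3

For $\xi\in\Xi^E$, define costs $c^\xi\in\{0,1\}^A$ as follows. Arcs outside $A'$ cost 1. Consider an arc of $A'$ in pass 1 that goes from the anchor unloaded just before cell $2j-1$ to a data item with word $u$. Its cost is the $j$-th term of (3), with $z_e$ equal to $\xi_e$ applied to the entry of $u$ for $e$. All other arcs cost 0.

A feasible route either leaves $A'$ or, by Proposition 8, costs $v(z)$ for some $z$. In both cases its cost is at least 1. Moreover,
$$c^\xi x(y)=v(\xi(y))\qquad\text{for all }y\in Y.\tag{7}$$

Let $K$ be a relaxation of size $r$, and suppose that $c^\xi x\ge2^{-n}$ for all $\xi$ and all $x\in K$. We apply the usual factorization argument (Fiorini et al., 2015). Restrict the matrices of $K$ to the range of a feasible matrix of maximum rank, which makes the program strictly feasible. By duality, there are $\Lambda_\xi\succeq0$ and $\lambda_\xi\ge0$ such that
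$$c^\xi\pi(X)-2^{-n}=\langle\Lambda_\xi,X\rangle+\lambda_\xi$$
for all feasible $X$. For $y\in Y$, choose a feasible $X_y$ with $\pi(X_y)=x(y)$.

By (7), the matrices $\Lambda_\xi\oplus\lambda_\xi$ and $X_y\oplus1$ satisfy the hypothesis of Proposition 7 with $f=v-2^{-n}$. Since $\mathcal E(f)=-2^{-n}$, we obtain
$$r+1\ \ge\ \frac{(Q-1)^{\varepsilon m/36}}{m\,2^{n+m}\,5^{\Delta m}}.$$
Here $m=\Theta(n)$ and $Q\ge m^{1/(4\Delta)}/2$, so the right-hand side is $2^{\Omega(n\log n)}$. This proves the first statement and the lower bounds for exact formulations.

A pure dynamic program of size $t$ gives a linear relaxation of size $O(t)$, as in Martin et al. (1990). Send one unit of flow backwards from the output. A minimum gate splits its flow between its inputs, and a sum gate passes its whole flow to each input. Let $x$ record the flow reaching the arc costs. By Observation 1, every feasible route is obtained. The minimum of $cx$ is the value of the circuit, and hence the optimal cost for all $c\ge0$. The first statement then gives $t=2^{\Omega(n\log n)}$.

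Listing the at most $(2n)!$ routes gives the matching upper bounds. $\square$

## 6 Conclusions

Although a FIFO vehicle can hold its load in $n!$ orders, the uncapacitated TSPPDF can be solved in $2^{n+o(n)}$ time, and its smallest pure dynamic program has size $2^{n+\Theta(\sqrt n\log n)}$. The same upper bound holds for two stacks. With a third stack, or with a queue and any other compartment, exact formulations need size $2^{\Theta(n\log n)}$. For these vehicles, no fixed system of $2^{O(n)}$ valid inequalities guarantees a useful root bound for general costs.

Our lower bounds concern pure dynamic programs and cost-independent relaxations. They do not cover algebraic algorithms, or branch-and-cut with cuts chosen for the instance at hand. The algorithm has not been implemented, and its subexponential factor is large at the sizes of the published benchmarks. Keeping only states with at most $k$ segments gives the best route of width at most $k$, and it would be useful to learn how small $k$ can be in practice. Whether the TSPPDF can be solved in $2^{o(n)}$ time remains open.
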